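# Unbiased Markov chain Monte Carlo without rates of convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Couplings remove the burn-in bias of Markov chain Monte Carlo (MCMC), but existing guarantees on the variance of the resulting estimators require a geometric or sufficiently fast polynomial rate of convergence. Such rates can seldom be verified when the likelihood is intractable. We show that no rate is needed. Suppose that two chains have a uniform chance of meeting from some set carrying more than half of the target mass. Then, from almost every starting point, the estimator has finite expected cost and is unbiased for every integrable function. When the averaging window equals the lag $L$ and $L\to\infty$, its product of cost and variance tends to the asymptotic variance of standard MCMC if the central limit theorem holds, and to infinity otherwise. The main tool is a non-asymptotic inequality valid for every ergodic kernel and every coupling. Outside a set of starting points of target probability $\delta$, the variance is within a factor $\exp\{2(\mathbb E[\tau]/\delta L)^{1/2}\}$ of the asymptotic variance divided by $L$, where $\tau$ is the meeting time. The results cover pseudo-marginal algorithms with arbitrary likelihood estimators, the block pseudo-marginal method and the exchange algorithm. We also show that a lag proportional to the run length is necessary in general.

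## 1 Introduction

### 1.1 Context

When a likelihood can only be estimated, the posterior can still be sampled by the pseudo-marginal method (Beaumont, 2003; Andrieu and Roberts, 2009), of which particle marginal Metropolis–Hastings (PMMH) is the main example (Andrieu et al., 2010). These chains stall after each overestimate of the likelihood, and with unbounded noise they typically fail to be geometrically ergodic (Andrieu and Vihola, 2015).

Glynn and Rhee (2014) and Jacob et al. (2020) used pairs of coupled chains to remove the initialization bias of MCMC, so that independent runs can be averaged across processors. Jacob et al. (2020) assume a meeting time with geometric tails. To reach pseudo-marginal chains, Middleton et al. (2020) allowed tails of order $n^{-\kappa}$. They obtain finite variance when $\kappa$ exceeds 2 by a margin that depends on the test function, and an efficiency comparison when $\kappa>6$. They verify these tails through a drift condition, which requires regular posterior tails and uniform positive and negative moments of the noise. They leave these requirements unchecked for state space models, and their coupled block pseudo-marginal and exchange algorithms are outside their theory.

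Later work also relies on rates. Douc et al. (2023) assume that two chains started independently from the target meet at a time with $\kappa>1$ moments. For test functions with $r$ moments, they prove a central limit theorem (CLT) if $r>2\kappa/(\kappa-1)$, and finite variance of the unbiased estimator if $\kappa>2$ and $r>2\kappa/(\kappa-2)$. Their Remark 12 points out this gap. Papp and Power (2026) give non-asymptotic bounds for Lipschitz functions and contractive couplings. Asymptotic efficiency has also been shown by Kahalé (2024) for a different estimator under a mean square coupling rate, and by Deligiannidis et al. (2024) for importance sampling under moment conditions.

This leaves open whether unbiased MCMC works whenever standard MCMC does. We answer this positively. Theorems 1 and 2 give validity and finite expected cost. Theorem 3 bounds the variance above and below in terms of the asymptotic variance and the *mean* meeting time alone. Theorem 4 shows that the CLT is necessary and sufficient for efficiency. Sections 2 and 3 apply these results to the three coupled algorithms of Middleton et al. (2020).

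Several ingredients are borrowed. Taking the window equal to the lag was proposed by Vanetti and Doucet (2020). The link between these estimators and the Poisson equation is due to Douc et al. (2023), and the associated martingale to Gordin and Lifšic (1978). We use the characterization of the CLT by Brown et al. (2026), the maximal ergodic lemma of Hopf (1954) with the proof of Garsia (1965), and an occupation identity in the tradition of Pitman (1974). The step that removes the rates is to use the maximal lemma, in place of Hölder's inequality, to control sums stopped at the meeting time.

### 1.2 Unbiased estimators from lagged chains

Let $P$ be a Markov kernel on a standard Borel space $\mathcal Z$, with invariant probability $\pi$. A *coupled kernel* is a Markov kernel $\bar P$ on $\mathcal Z^2$ whose two marginals are $P$ and for which the diagonal $\mathcal D$ is absorbing. Let $h:\mathcal Z\to\mathbb R$ belong to $L^1(\pi)$.

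> **Algorithm 1. Coupled chains with lag $L\ge1$ and starting point $z$.**
>
> 1. Set $Z_0=\tilde Z_0=z$ and generate $Z_1,\dots,Z_L$ with $P$.
> 2. Move the pair $(Z_{n+L},\tilde Z_n)_{n\ge0}$ with $\bar P$.
> 3. Record the meeting time $\tau_L=\inf\{n\ge0:Z_{n+L}=\tilde Z_n\}$.

For $0\le k\le m$, the usual estimators (Atchadé and Jacob, 2024) are
$$
H^{(L)}_l=h(Z_l)+\sum_{j\ge0}\{h(Z_{l+(j+1)L})-h(\tilde Z_{l+jL})\},\qquad H^{(L)}_{k:m}=\frac1{m-k+1}\sum_{l=k}^mH^{(L)}_l. \tag{1}
$$
Middleton et al. (2020) use $L=1$. Our main interest is in the case where the window equals the lag,
$$
H^{(L)}:=H^{(L)}_{0:L-1}=\frac1L\Big\{\sum_{n<L+\tau_L}h(Z_n)-\sum_{n<\tau_L}h(\tilde Z_n)\Big\}. \tag{2}
$$

We count one unit of cost for a draw from $P$, and two for a draw from $\bar P$ before meeting. Thus $H^{(L)}$ costs $L+2\tau_L$, and $H^{(L)}_{k:m}$ costs at least $m$. The inefficiency $\mathrm{IF}$ of an estimator is its expected cost times its variance (Glynn and Whitt, 1992). A subscript $z$ indicates the starting point.

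We say that $h$ *satisfies the CLT* if, for the stationary chain, $n^{-1/2}\sum_{i<n}\{h(Z_i)-\pi(h)\}$ converges in law to $\mathcal N(0,\sigma^2(h))$ with $0\le\sigma^2(h)<\infty$. Otherwise we set $\sigma^2(h)=\infty$. This quantity is the benchmark set by the serial algorithm.

### 1.3 Theoretical validity under a finite mean meeting time

The only condition on the marginal kernel is the following.

**Assumption 1.** The kernel $P$ is $\pi$-irreducible and aperiodic.

**Theorem 1.** *Let Assumption 1 hold and let $h\in L^1(\pi)$. For $\pi$-almost every $z$, the following statements hold for every lag and every coupled kernel with $\mathbb E_z[\tau_L]<\infty$.*

*(a) For all $0\le k\le m$, the estimator $H^{(L)}_{k:m}$ is integrable with expectation $\pi(h)$.*

*(b) If $h$ satisfies the CLT, then $H^{(L)}$ has finite variance. If in addition $h\in L^2(\pi)$ and $L=1$, then every $H^{(1)}_{k:m}$ has finite variance.*

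The proof is in Appendix A.2. Part (a) is well known for bounded $h$. Part (b) closes, for these initializations, the gap noted by Douc et al. (2023).

To use the theorem, draw one point $z$ from any distribution that is absolutely continuous with respect to $\pi$, and start every replicate there. Given $z$, the replicates are independent and unbiased, and under (b) the usual confidence intervals are valid. Proposition 1 below treats independent starting points.

### 1.4 Conditions for a finite mean meeting time

We keep the local meeting condition of Middleton et al. (2020), and replace their drift condition by a requirement on the mass of one set.

**Assumption 2.** There are a set $C$ with $\pi(C)>1/2$, an integer $n_0\ge1$ and $\epsilon>0$ such that
$$
\bar P^{n_0}((x,y),\mathcal D)\ge\epsilon\qquad\text{for all }x,y\in C. \tag{3}
$$

**Theorem 2.** *Under Assumptions 1 and 2, for $\pi$-almost every $z$, $\mathbb E_z[\tau_L]$ is finite for all $L$ and $\mathbb E_z[\tau_L]/L\to0$. Moreover, let $\pi(C^c)<\lambda<1/2$. Then, for all $z$ outside a set of $\pi$-probability at most $\pi(C^c)/\lambda$,*
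$$
\mathbb E_z[\tau_L]\le\frac{n_0/\epsilon+\lambda L}{1-2\lambda}\qquad\text{for all }L\ge1. \tag{4}
$$

The proof is in Appendix A.3. Assumption 2 follows from any bound $V(x)+V(y)$ on the mean meeting time from $(x,y)$, with $V$ finite: take a large sublevel set of $V$ and apply Markov's inequality. It is therefore implied by the drift and meeting conditions used previously.

The threshold $1/2$ is exact. Let $P$ draw independent fair bits, and let $\bar P$ keep unequal bits unequal. Then (3) holds with $C=\{0\}$, yet $\tau_L=\infty$ with probability $1/2$.

### 1.5 Efficiency without tail conditions

The next result is our main inequality. It uses neither Assumption 2 nor reversibility, and it contains no unspecified constant.

**Theorem 3.** *Let Assumption 1 hold and let $h\in L^1(\pi)$ satisfy the CLT. For each $\delta\in(0,1)$ there is a set $A_\delta$, depending only on $P$, $h$ and $\delta$, with $\pi(A_\delta)\ge1-\delta$ and the following property. For every $z\in A_\delta$, every lag and every coupled kernel with $\mathbb E_z[\tau_L]<\infty$,*
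$$
\sigma^2(h)\big(\sqrt{1+\rho}-\sqrt\rho\big)^2\le L\,\mathbb V_z[H^{(L)}]\le\sigma^2(h)\big(\sqrt{1+\rho}+\sqrt\rho\big)^2,\qquad \rho=\frac{\mathbb E_z[\tau_L]}{\delta L}. \tag{5}
$$

The two factors in (5) lie between $e^{-2\sqrt\rho}$ and $e^{2\sqrt\rho}$. For large $\rho$ the upper one is equivalent to $4\rho$. Appendix A.4 gives the proof, and an example showing that neither this constant 4 nor the dependence on $\delta$ can be improved.

If $z$ comes from a pilot run whose law is within total variation distance $\eta$ of $\pi$, then (5) holds with probability at least $1-\delta-\eta$. One rough burn-in thus serves any number of replicates. For instance, with $\delta=0.1$, any lag such that $L\ge10\,\mathbb E_z[\tau_L]$ gives $\mathrm{IF}_z[H^{(L)}]\le7\sigma^2(h)$. This condition on the lag does not involve $h$ or its autocorrelation time.

Letting the lag grow gives a complete comparison with the serial algorithm, proved in Appendix A.5.

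**Theorem 4.** *Under Assumptions 1 and 2, for every $h\in L^1(\pi)$ and $\pi$-almost every $z$,*
$$
\lim_{L\to\infty}\mathrm{IF}_z[H^{(L)}]=\sigma^2(h)\in[0,\infty].
$$
*In particular, the limit is finite if and only if $h$ satisfies the CLT.*

The mechanism is as follows. After centring, each sum in (2) is a stopped martingale plus two boundary values of a solution $g$ of the Poisson equation. For slowly mixing chains, $g$ need not even be integrable. However, the two paths start together and end together, so all the boundary values cancel. Only the martingales remain, and their variances accumulate linearly in time.

With independent starting points the initial boundary values no longer cancel, and some restriction is needed. The following one suffices.

**Proposition 1.** *Let $\pi_0$ be a probability measure such that $P(x,\cdot)\ge c\,\pi_0$ for some $c>0$ and all $x$ in a set of positive $\pi$-probability. Then Theorem 1, the first assertion of Theorem 2, and Theorem 4 remain true when $Z_0$ and $\tilde Z_0$ are drawn independently from $\pi_0$.*

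## 2 Unbiased pseudo-marginal MCMC

### 2.1 The coupled kernel

Let $\theta\in\mathbb R^d$ have prior density $p(\theta)$, and let $\hat p(y|\theta)$ be a non-negative unbiased estimator of the likelihood. Write $Q_\theta$ for the law of $s=p(\theta)\hat p(y|\theta)/p(y)$. The unknown constant $p(y)$ cancels in the algorithm. The chain lives on $\mathcal Z=\mathbb R^d\times(0,\infty)$ and targets
$$
\pi(d\theta,ds)=s\,Q_\theta(ds)\,d\theta,
$$
whose first marginal is the posterior. From $(\theta,s)$ it proposes $\theta'\sim q(\cdot|\theta)$ and $s'\sim Q_{\theta'}$, and accepts with probability
$$
1\wedge\frac{s'\,q(\theta|\theta')}{s\,q(\theta'|\theta)}.
$$

We use the coupled kernel of Middleton et al. (2020, Algorithm 3). The two parameter proposals come from a maximal coupling. When they coincide, they share one likelihood estimate. One uniform variable decides both acceptances.

### 2.2 Theoretical guarantees

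**Assumption 3.** The proposal density $q(\theta'|\theta)$ is positive and jointly continuous.

**Proposition 2.** *Under Assumption 3, Assumptions 1 and 2 hold for every posterior and every non-negative unbiased likelihood estimator. More precisely, let $K\subset\mathbb R^d$ be compact, let $0<q_-\le q\le q_+$ on $K\times K$, and let $C=K\times(0,\bar s]$. Then (3) holds with*
$$
n_0=1,\qquad \epsilon=\frac{q_-^2\,\pi(C)}{q_+\,\bar s}. \tag{6}
$$
*Proposition 1 applies to the law $\pi_0$ obtained by drawing $\theta$ from a bounded, compactly supported density, drawing $s\sim Q_\theta$, and conditioning on an event $\{s\ge s_0\}$ of positive probability, where $s_0>0$.*

Coupled PMMH is therefore unbiased, with finite expected cost, for every state space model and every number of particles. It attains the serial efficiency whenever serial PMMH obeys a CLT. Any sufficient condition for that CLT, such as those of Deligiannidis and Lee (2018), Andrieu et al. (2022) or Sherlock (2024), carries over without further analysis of the coupling.

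### 2.3 Effect of the number of observations

Middleton et al. (2020) observed numerically that meeting times stabilize as the number $T$ of observations grows, provided that the number of particles, the proposal and the initial law are scaled with $T$. Since (4)–(6) are explicit, we can prove a corresponding statement about efficiency.

**Proposition 3.** *Let $(\pi_T)$ be a family of pseudo-marginal targets with a common proposal satisfying Assumption 3. Suppose that $\inf_T\pi_T(K\times(0,\bar s])$ can be made arbitrarily close to one, with $K$ compact and $\bar s<\infty$. Then for each $\eta\in(0,1)$ there is a constant $L_0$ with the following property. For every $T$ and every $h\in L^1(\pi_T)$ satisfying the CLT, there is a set of starting points of $\pi_T$-probability at least $1-\eta$ on which*
$$
\mathrm{IF}_z[H^{(L)}]\le(1+\eta)\,\sigma_T^2(h)\qquad\text{for all }L\ge L_0.
$$

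The lag $L_0$ depends on neither $T$ nor $h$. To apply the result, centre the parameter and rescale it by $\sqrt T$. Suppose that the rescaled posterior densities $p_T$ converge in total variation to a Gaussian density $\varphi$. Suppose also that the noise $W=\hat p(y|\theta)/p(y|\theta)$ has second moment at most $c_K$ on each compact set $K$, uniformly in $T$. Then $s=p_T(\theta)W$, and
$$
\pi_T(\theta\in K,\,W>a)\le c_K/a,\qquad \pi_T(p_T(\theta)>a)\le\|p_T-\varphi\|_{\mathrm{TV}}+\|\varphi\|_\infty/a.
$$
The second bound holds because $\{p_T>a\}$ has Lebesgue measure at most $1/a$. The hypothesis of Proposition 3 follows.

### 2.4 The role of the lag in a toy example

Theorem 4 fails for the lag-one estimator. Let the posterior be $\mathcal N(0,1)$, let proposals be drawn independently from that same law, and let $h(\theta)=\operatorname{sign}(\theta)$. Let the noise $W$ have mean one and a law that does not depend on $\theta$. A move from noise value $w$ to $w'$ is then accepted with probability $1\wedge w'/w$. By Deligiannidis and Lee (2018, Theorem 2), the CLT holds if $\mathbb E[W^2]<\infty$.

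**Proposition 4.** *In this example, let $1\le L\le m$ and $0\le k\le m$, and let the noise value at $z$ be at most $6m$. Then*
$$
\mathrm{IF}_z[H^{(L)}_{k:m}]\ge\frac{m^3}{4L}\,\mathbb P(W>6m). \tag{7}
$$
*Consequently, for every sequence of lags $L_m=o(m)$, there is a noise law with finite variance such that $\limsup_{m\to\infty}\min_{k\le m}\mathrm{IF}_z[H^{(L_m)}_{k:m}]=\infty$ for every $z$.*

Suppose that $\mathbb P(W>t)$ is of order $t^{-b}$ with $2<b<3$. With lag one, lengthening the run makes the inefficiency grow at least like $m^{3-b}$, whatever the burn-in. With the lag equal to the window, it converges to $\sigma^2(h)$.

## 3 Extensions to other intractable targets

We now consider the other two couplings of Middleton et al. (2020, Algorithms 5 and 7). In both, the parameter space is $\{\theta:p(\theta)>0\}$.

### 3.1 Block pseudo-marginal method

In this variant of the method of Tran et al. (2016), the target is proportional to $p(\theta)\,d\theta\prod_{t=1}^T\hat p(y_t|\theta,u_t)\,m_t(du_t)$. One iteration makes a Metropolis–Hastings update of $\theta$ with proposal $q$, followed by a Metropolis–Hastings update of each $u_t$ with proposal $m_t$. The coupled kernel maximally couples the proposals for $\theta$. The two chains share each proposal $u_t'$ and each uniform variable.

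### 3.2 Exchange algorithm

Here the likelihood is $f(y|\theta)$ divided by an unknown function of $\theta$. The algorithm of Murray et al. (2006) proposes $\theta'\sim q(\cdot|\theta)$, simulates $Y'\sim p(\cdot|\theta')$, and accepts with probability
$$
1\wedge\frac{p(\theta')f(y|\theta')f(Y'|\theta)q(\theta|\theta')}{p(\theta)f(y|\theta)f(Y'|\theta')q(\theta'|\theta)}.
$$
The coupled kernel maximally couples the proposals, shares $Y'$ when they coincide, and uses one uniform variable.

**Proposition 5.** *Let Assumption 3 hold. Assumptions 1 and 2 hold for the block pseudo-marginal method if the estimates $\hat p(y_t|\theta,u_t)$ are positive, and for the exchange algorithm if $f$ is positive. Theorems 1–4 therefore apply to both.*

## 4 Conclusion

Under a local meeting condition, unbiased MCMC needs the same hypotheses as the ergodic average: integrability for validity, and the CLT for efficiency. For the three intractable-likelihood algorithms considered here, the meeting condition follows from positivity.

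The results have some limits. Inequality (5) concerns starting points that are typical under $\pi$. It does not quantify the price of a remote start, as the bounds of Papp and Power (2026) do for contractive couplings. Only the mean cost is controlled, so the slowest of many replicates may take much longer. Finally, the converse in Theorem 4 concerns growing lags, and we do not claim that finite variance at one fixed lag implies the CLT.

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 3592–3618.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37, 697–725.

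Andrieu, C. and Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.* 25, 1030–1077.

Atchadé, Y. F. and Jacob, P. E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.

Beaumont, M. A. (2003). Estimation of population growth or decline in genetically monitored populations. *Genetics* 164, 1139–1160.

Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* 28, 2309–2334.

Douc, R., Jacob, P. E., Lee, A. and Vats, D. (2023). Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, version of January 2023.

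Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *J. Math. Mech.* 14, 381–382.

Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A, 377–389.

Glynn, P. W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. *Oper. Res.* 40, 505–520.

Gordin, M. I. and Lifšic, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19, 392–394.

Hopf, E. (1954). The general temporally discrete Markoff process. *J. Rational Mech. Anal.* 3, 13–45.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82, 543–600.

Kahalé, N. (2024). Unbiased time-average estimators for Markov chains. *Math. Oper. Res.* 49.

Middleton, L., Deligiannidis, G., Doucet, A. and Jacob, P. E. (2020). Unbiased Markov chain Monte Carlo for intractable target distributions. *Electron. J. Stat.* 14, 2842–2891. arXiv:1807.08691.

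Murray, I., Ghahramani, Z. and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. *Proc. UAI*, 359–366.

Papp, T. P. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.

Pitman, J. W. (1974). Uniform rates of convergence for Markov chain transition probabilities. *Z. Wahrsch. Verw. Gebiete* 29, 193–227.

Roberts, G. O. and Rosenthal, J. S. (2004). General state space Markov chains and MCMC algorithms. *Probab. Surv.* 1, 20–71.

Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis–Hastings algorithms. arXiv:2411.10785.

Tran, M.-N., Kohn, R., Quiroz, M. and Villani, M. (2016). The block pseudo-marginal sampler. arXiv:1603.02485.

Vanetti, P. and Doucet, A. (2020). Discussion of Jacob et al. (2020). *J. R. Stat. Soc. B* 82.

## A Appendix

### A.1 Preliminary results

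Call a set $G$ *full* if $\pi(G)=1$ and $P(x,G)=1$ for all $x\in G$. Every set $E_0$ of probability one contains a full set, namely $\bigcap_jE_j$ with $E_{j+1}=\{x\in E_j:P(x,E_j)=1\}$. We use two known results, both valid under Assumption 1.

**Fact 1** (Roberts and Rosenthal, 2004, Theorem 4). *For $\pi$-almost every $x$, $P^n(x,\cdot)\to\pi$ in total variation.*

Let $G_0$ be a full set of such points. Any absorbing set of positive probability meets $G_0$, and so has probability one.

**Fact 2** (Brown et al., 2026, Theorem 2.1). *A function $h\in L^1(\pi)$ satisfies the CLT if and only if there is a measurable $g:\mathcal Z\to\mathbb R$ such that $P|g|<\infty$ and $g-Pg=h-\pi(h)$ hold $\pi$-almost everywhere, and*
$$
v(x):=\int P(x,dx')\{g(x')-Pg(x)\}^2 \tag{8}
$$
*is $\pi$-integrable. In that case $\sigma^2(h)=\pi(v)$.*

We call an adapted process $(X_n)$ a *$P$-chain* for a filtration if $X_{n+1}$ has conditional law $P(X_n,\cdot)$ given the $n$th $\sigma$-field. Let $\mathcal F_n=\sigma(Z_0,\dots,Z_n,\tilde Z_0,\dots,\tilde Z_{(n-L)^+})$. Then $Z$ is a $P$-chain and $L+\tau_L$ is a stopping time for $(\mathcal F_n)$. Likewise, $\tilde Z$ is a $P$-chain and $\tau_L$ is a stopping time for $(\mathcal F_{n+L})$.

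The first lemma supplies a drift function for every integrable function.

**Lemma 1.** *Let $f:\mathcal Z\to[0,\infty)$ be measurable and let $\pi(f)<\lambda<\infty$. There is a measurable $U=U_{f,\lambda}:\mathcal Z\to[0,\infty]$ with the following properties.*

*(i) $\pi(U>0)\le\pi(f)/\lambda$, and $\{U<\infty\}$ is full.*

*(ii) $PU+f\le U+\lambda$. Hence $P^nU\le U+n\lambda$ and, for every $P$-chain $X$ and stopping time $S$,*
$$
\mathbb E\sum_{n<S}f(X_n)\le\lambda\,\mathbb E[S]+\mathbb E[U(X_0)]. \tag{9}
$$

*(iii) If $f$ is bounded and $\mu$ is a probability measure with $\mu(G_0)=1$ and $\mu(U)<\infty$, then $\mu P^nU=o(n)$.*

*Proof.* Put $U_0=0$ and $U_{j+1}=(f-\lambda+PU_j)^+$. These functions are $\pi$-integrable and increase to a limit $U$. By monotone convergence, $U=(f-\lambda+PU)^+$, which gives $PU+f\le U+\lambda$. It follows that
$$
\mathbb E[U(X_{n+1});S>n+1]+\mathbb E[f(X_n);S>n]\le\mathbb E[U(X_n);S>n]+\lambda\,\mathbb P(S>n).
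$$
Iterating this inequality proves (9).

On $E_j=\{U_{j+1}>0\}$ we have $f-\lambda=U_{j+1}-PU_j$ almost everywhere. By invariance,
$$
\int_{E_j}(f-\lambda)\,d\pi\ge\pi(U_{j+1})-\pi(PU_j)=\pi(U_{j+1})-\pi(U_j)\ge0.
$$
Thus $\lambda\pi(E_j)\le\pi(f)$, and $E_j$ increases to $\{U>0\}$. The set $\{U<\infty\}$ is absorbing by (ii). It contains $\{U=0\}$, which has positive probability, so it is full.

If $f$ is bounded, the functions $\phi_j=PU_j-U_{j+1}=\min(PU_j,\lambda-f)$ are uniformly bounded and satisfy $\pi(\phi_j)\le0$. Their limit $\phi$ is bounded, with $PU=U+\phi$ and $\pi(\phi)\le0$. Therefore
$$
0\le\frac{\mu P^nU}{n}=\frac{\mu(U)}n+\frac1n\sum_{i<n}\mu P^i\phi\longrightarrow\pi(\phi)\le0.\qquad\square
$$

From now on, $Z_0$ and $\tilde Z_0$ are independent with a common law $\pi_0$ such that $\pi_0(G_0)=1$. Algorithm 1 is the case $\pi_0=\delta_z$. We state each further requirement on $\pi_0$ where it is used.

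**Lemma 2.** *If $\mathbb E[\tau_L]<\infty$, then $H_l^{(L)}$ is unbiased for bounded test functions. Moreover, for every measurable $f\ge0$,*
$$
\mathbb E\sum_{n<L+\tau_L}f(Z_n)=L\,\pi(f)+\mathbb E\sum_{n<\tau_L}f(\tilde Z_n). \tag{10}
$$

*Proof.* Let $f$ be bounded, take it as test function, and truncate the series in (1) to $j<J$. Since $Z_n$ and $\tilde Z_n$ have the same law, the truncated estimator has mean $\pi_0P^{l+JL}f$, which tends to $\pi(f)$. It is bounded by $(1+2\tau_L)\|f\|_\infty$, so dominated convergence gives the first claim. By (2), this proves (10) for bounded $f$. Monotone convergence gives the general case. $\square$

### A.2 Proof of Theorem 1

(a) Write $U^h=U_{|h|,\pi(|h|)+1}$ and require $\pi_0(U^h)<\infty$. The estimator $H_l^{(L)}$ and all its partial sums are bounded in absolute value by
$$
|h(Z_l)|+\sum_{n<L+\tau_L}|h(Z_n)|+\sum_{n<\tau_L}|h(\tilde Z_n)|,
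$$
which is integrable by (9). Apply Lemma 2 to $h\mathbf 1\{|h|\le a\}$ and let $a\to\infty$. Dominated convergence gives $\mathbb E[H_l^{(L)}]=\pi(h)$. For later use, when $L=1$, dominated convergence of the partial sums also gives
$$
\pi_0P^nh\to\pi(h). \tag{11}
$$

(b) Take $g$ and $v$ from Fact 2, and write $\sigma^2=\sigma^2(h)$. Let $G\subset G_0$ be a full set on which $P|g|<\infty$, $g-Pg=h-\pi(h)$ and $v<\infty$. Set $v=0$ outside $G$, and write $U^v=U_{v,\sigma^2+1}$. Require $\pi_0(G)=1$, $\pi_0(U^v)<\infty$ and $\pi_0(g^2)<\infty$.

Define $M_n=\sum_{i<n}\{g(Z_{i+1})-Pg(Z_i)\}$, and define $\tilde M_n$ likewise from $\tilde Z$. Both chains remain in $G$, so
$$
\sum_{i<n}\{h(Z_i)-\pi(h)\}=g(Z_0)-g(Z_n)+M_n,
$$
and similarly for $\tilde Z$. Insert these identities in (2). Since $Z_{L+\tau_L}=\tilde Z_{\tau_L}$, the terminal values cancel:
$$
L\{H^{(L)}-\pi(h)\}=g(Z_0)-g(\tilde Z_0)+M_{L+\tau_L}-\tilde M_{\tau_L}. \tag{12}
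$$

Let $B=\mathbb E\sum_{n<\tau_L}v(\tilde Z_n)$. By (9), for every $\lambda>\sigma^2$,
$$
B\le\lambda\,\mathbb E[\tau_L]+\pi_0(U_{v,\lambda}). \tag{13}
$$
Taking $\lambda=\sigma^2+1$ shows that $B<\infty$. By (10),
$$
\mathbb E\sum_{n<L+\tau_L}v(Z_n)=L\sigma^2+B.
$$

These two finite quantities are the sums of the second moments of the increments of the stopped processes $\tilde M$ and $M$. The increments are martingale differences, so both stopped martingales converge in $L^2$. Their limits are centred, with
$$
\mathbb E[\tilde M_{\tau_L}^2]=B,\qquad \mathbb E[M_{L+\tau_L}^2]=L\sigma^2+B.
$$
The triangle inequality in $L^2$, applied to (12), now yields
$$
\Big|\,L\sqrt{\mathbb V[H^{(L)}]}-\sqrt{L\sigma^2+B}\,\Big|\le\sqrt B+\sqrt{2\operatorname{Var}_{\pi_0}(g)}. \tag{14}
$$
In particular, the variance is finite.

For $L=1$, definition (1) gives $H_l^{(1)}=H^{(1)}+\sum_{n<l}\{h(\tilde Z_n)-h(Z_n)\}$. If $h\in L^2(\pi)$, require also $\pi_0(P^nh^2)<\infty$ for all $n$. Then every $H^{(1)}_{k:m}$ is square integrable.

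All these requirements hold for $\pi_0=\delta_z$ when $z$ is outside a null set depending only on $P$ and $h$. $\square$

### A.3 Proof of Theorem 2

Let $(X_n,Y_n)$ move with $\bar P$ from $(x,y)$, and let $\tau$ be its first time in $\mathcal D$. Let $t_1$ be its first time in $C\times C$, and let $t_{i+1}$ be its first time there at or after $t_i+n_0$. By (3) and the strong Markov property, $\mathbb P(t_i<\tau)\le(1-\epsilon)^{i-1}$. Every visit to $C\times C$ before $\tau$ lies in an interval $[t_i,t_i+n_0)$ with $t_i<\tau$. The expected number of these visits is thus at most $n_0/\epsilon$.

Fix $\lambda\in(\pi(C^c),1/2)$ and write $U^C=U_{\mathbf 1_{C^c},\lambda}$. Sum the inequality
$$
1\le\mathbf 1_{C\times C}(X_n,Y_n)+\mathbf 1_{C^c}(X_n)+\mathbf 1_{C^c}(Y_n)
$$
over $n<\tau\wedge N$, and apply (9) to each coordinate. This gives
$$
\mathbb E[\tau\wedge N]\le n_0/\epsilon+2\lambda\,\mathbb E[\tau\wedge N]+U^C(x)+U^C(y).
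$$
Rearranging and letting $N\to\infty$,
$$
\mathbb E_{x,y}[\tau]\le\frac{n_0/\epsilon+U^C(x)+U^C(y)}{1-2\lambda}. \tag{15}
$$

Apply (15) at $(Z_L,\tilde Z_0)$ to obtain
$$
\mathbb E[\tau_L]\le\frac{n_0/\epsilon+\pi_0P^LU^C+\pi_0(U^C)}{1-2\lambda}.
$$
Require $\pi_0(U^C)<\infty$, which holds for almost every point mass. By Lemma 1(ii) and (iii), the right side is finite and is $o(L)$.

If $\pi_0=\delta_z$ and $U^C(z)=0$, then $P^LU^C(z)\le\lambda L$, which proves (4). Lemma 1(i) bounds the probability of the remaining starting points. $\square$

### A.4 Proof of Theorem 3

Suppose that $\sigma^2>0$. Take $\lambda=\sigma^2/\delta$ and $A_\delta=G\cap\{U_{v,\lambda}=0\}$. By Lemma 1(i), $\pi(A_\delta)\ge1-\delta$.

Let $\pi_0=\delta_z$ with $z\in A_\delta$. Then (13) gives $B\le L\sigma^2\rho<\infty$, so the derivation of (14) applies. Since $\operatorname{Var}_{\pi_0}(g)=0$,
$$
\sqrt{L\sigma^2+B}-\sqrt B\le L\sqrt{\mathbb V_z[H^{(L)}]}\le\sqrt{L\sigma^2+B}+\sqrt B.
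$$
The left side decreases in $B$ and the right side increases. Replacing $B$ by $L\sigma^2\rho$ proves (5).

If $\sigma^2=0$, choose $G$ inside $\{v=0\}$ and take $A_\delta=G$. Then $B=0$ and the variance vanishes. $\square$

*Sharpness.* Let the state be $(u,\xi)\in\{0,1\}\times\{-1,1\}$. At each step, $\xi$ is redrawn uniformly. Independently, with probability $\gamma$, $u$ is redrawn from a Bernoulli law of mean $p$. For $h=u\xi$ we have $Ph=0$ and $\sigma^2(h)=p$.

Off the diagonal, let the two chains share the redraws of $u$, and give them equal signs with probability $\beta$ and opposite signs otherwise. Take $L=1$ and start with $u=1$.

The first step changes $u$ with probability $\gamma(1-p)$, and the mean meeting time is then $1/\gamma+O(1/\beta)$. Otherwise $\tau_1$ is zero or geometric with mean $1/\beta$, each with probability one half. As $\gamma\to0$, using Fatou's lemma for the variance,
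$$
\mathbb E_z[\tau_1]\to\frac1{2\beta}+1-p,\qquad \liminf\mathbb V_z[H^{(1)}]\ge1+2\Big(\frac1\beta-1\Big).
$$
The ratio $\mathbb V_z[H^{(1)}]/\{\sigma^2(h)\mathbb E_z[\tau_1]\}$ can therefore be made larger than any number below $4/p$, by taking $\beta$ and then $\gamma$ small. If $p>\delta$, the set $\{u=1\}$ meets every set of probability at least $1-\delta$. Letting $p\downarrow\delta$ shows that the leading term $4\rho$ is optimal.

### A.5 Proof of Theorem 4

By Theorem 2, the expected cost is $L+o(L)$. It remains to show that $L\,\mathbb V[H^{(L)}]\to\sigma^2(h)$. If the CLT holds, (13) and Theorem 2 give $B=o(L)$, and the claim follows from (14).

Suppose now that the CLT fails, and centre $h$ so that $\pi(h)=0$. Put $V=1+U^C+U^h$, and consider the full set $G'=G_0\cap\{V<\infty\}$. Require $\pi_0(V)<\infty$. By (9) and (15), there is a constant $c$ such that, for $x,y\in G'$,
$$
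\sum_{n\ge0}|P^nh(x)-P^nh(y)|\le\mathbb E_{x,y}\sum_{n<\tau}\{|h(X_n)|+|h(Y_n)|\}\le c\{V(x)+V(y)\}. \tag{16}
$$

Fix $x_*\in G'$. Define $g(x)=\sum_{n\ge0}\{P^nh(x)-P^nh(x_*)\}$ on $G'$, and $g=0$ elsewhere. Then $|g|$ is bounded by a multiple of $V$, and Fubini's theorem gives
$$
\mathbb E_{x,y}\sum_{n<\tau}\{h(X_n)-h(Y_n)\}=g(x)-g(y),\qquad x,y\in G'. \tag{17}
$$
Since $PV\le V+c'$ for a constant $c'$, (16) also allows us to apply $P$ term by term. Statement (11) holds for $\delta_x$ at every $x\in G'$. Thus, on $G'$,
$$
g-Pg=\sum_{n\ge0}(P^nh-P^{n+1}h)=h.
$$
Define $v$ by (8) with this $g$. Since the CLT fails, Fact 2 forces $\pi(v)=\infty$.

Define $M_n$ as before. The process $N_n=g(Z_0)-g(\tilde Z_0)+M_n$ is an integrable martingale, because $\pi_0P^nV<\infty$. By (17) and the Markov property,
$$
\mathbb E[LH^{(L)}\mid\mathcal F_L]=\sum_{n<L}h(Z_n)+g(Z_L)-g(\tilde Z_0)=N_L.
$$
If $H^{(L)}$ is square integrable, so are $N_0,\dots,N_L$, by Jensen's inequality. Orthogonality of the increments then gives
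$$
L\,\mathbb V[H^{(L)}]\ge\frac{\mathbb E[N_L^2]}L\ge\frac1L\sum_{n<L}\pi_0P^nv.
$$
This lower bound is trivial if the variance is infinite. For every $a<\infty$, its lower limit is at least $\pi(v\wedge a)$, by convergence in total variation. Letting $a\to\infty$ completes the proof. $\square$

### A.6 Proof of Proposition 1

The proofs of the assertions in question impose countably many requirements on $\pi_0$. Each has one of two forms: $\pi_0(E)=1$ for a full set $E$, or $\pi_0(F)<\infty$ for a function $F$ among $U^h$, $U^v$, $U^C$, $g^2$ and $P^nh^2$. Here $g$ is the function of Appendix A.2, and $P^nh^2$ occurs only when $h\in L^2(\pi)$.

Each such $F$ has $PF<\infty$ almost everywhere. For the first three this is Lemma 1. For the fourth, $P(g^2)=v+(Pg)^2$ on $G$. For the last, it follows from invariance.

We can therefore choose a point $x$ with $P(x,\cdot)\ge c\,\pi_0$ that belongs to all the sets $E$ and has $PF(x)<\infty$ for all the functions $F$. Then $\pi_0(E^c)\le P(x,E^c)/c=0$ and $\pi_0(F)\le PF(x)/c<\infty$. $\square$

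### A.7 Proofs of Propositions 2 and 3

*Proposition 2.* Every proposal with $s'>0$ has a positive acceptance probability. Hence $\pi\ll P(x,\cdot)$ for all $x$, which gives Assumption 1.

Under a maximal coupling, the common proposal has sub-probability density $q(\cdot|\theta)\wedge q(\cdot|\tilde\theta)$. When both current states are in $C$, this density is at least $q_-$ on $K$. A common proposal $(\theta',s')\in C$ is then accepted by both chains with probability at least $q_-s'/(q_+\bar s)$. The probability of meeting is therefore at least
$$
\int_Cq_-\,\frac{q_-s'}{q_+\bar s}\,Q_{\theta'}(ds')\,d\theta'=\frac{q_-^2\,\pi(C)}{q_+\bar s}.
$$
Taking $K$ and $\bar s$ large makes $\pi(C)>1/2$.

For the last claim, enlarge $K$ to contain the support of the initial density. For $x\in C$, on $K\times[s_0,\infty)$,
$$
P(x,d\theta',ds')\ge q_-\Big(1\wedge\frac{q_-s_0}{q_+\bar s}\Big)Q_{\theta'}(ds')\,d\theta'.
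$$
The right side dominates a positive multiple of $\pi_0$. $\square$

*Proposition 3.* Let $\delta=\eta/2$, and choose $\lambda\in(0,1/4]$ such that $(1+8\lambda)\exp(4\sqrt{\lambda/\delta})\le1+\eta$. Choose $C=K\times(0,\bar s]$ with $\pi_T(C^c)\le\lambda\delta$ for all $T$. By (6), the constant $\epsilon=q_-^2/(2q_+\bar s)$ is valid for all $T$.

Put $L_0=1/(\lambda\epsilon)$. By (4), outside a set of probability $\delta$ we have $\mathbb E_z[\tau_L]\le4\lambda L$ for all $L\ge L_0$. If $z$ also lies in $A_\delta$, then $\rho\le4\lambda/\delta$ in (5), and
$$
\mathrm{IF}_z[H^{(L)}]\le(1+8\lambda)\,e^{2\sqrt\rho}\,\sigma_T^2(h)\le(1+\eta)\,\sigma_T^2(h).\qquad\square
$$

### A.8 Proof of Proposition 4

Give label $0$ to the starting state, and label $n$ to the proposal made to $Z$ at step $n$. For $n>L$, the same proposal is made to $\tilde Z$. Distinct labels correspond almost surely to distinct states.

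The labels held by the two chains depend only on the noise values and the uniform variables. Given those variables, $H^{(L)}_{k:m}$ is a constant plus a finite sum $\sum_{n\ge1}c_n\xi_n$, where the $\xi_n$ are independent uniform signs. Hence
$$
\mathbb V_z[H^{(L)}_{k:m}]\ge\mathbb E\sum_{n\ge1}c_n^2.
$$

Let $p=\mathbb P(W>6m)$. By Markov's inequality, $Lp\le1/6$. With probability $1-(1-p)^L\ge Lp/2$, one of the first $L$ proposals has noise above $6m$. The first such proposal, with label $n$ say, is accepted. Each later proposal replaces it with probability at most $\mathbb E[W]/(6m)=1/(6m)$. So, with conditional probability at least $1/2$, $Z$ holds label $n$ throughout $[m,3m)$.

The chain $\tilde Z$ never holds a label in $\{1,\dots,L\}$. On the event just described, every $H_l^{(L)}$ with $l\le m$ therefore gives $\xi_n$ a coefficient of at least $\lfloor2m/L\rfloor\ge m/L$. The variance is thus at least $(Lp/4)(m/L)^2$. Multiplying by the cost, which is at least $m$, proves (7).

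If $L_m=o(m)$, choose increasing integers $m_j$, $j\ge1$, with $m_j/L_{m_j}\ge4^j$. Give $W$ mass $2^{-j}(7m_j)^{-2}$ at $7m_j$. These atoms contribute at most $1/7$ to the mean and exactly $1$ to the second moment. Put the remaining mass at the single positive point that makes the mean one. Then $W$ has finite variance, and the right side of (7) at $m=m_j$ is at least $2^j/196$. $\square$

### A.9 Proof of Proposition 5

Let $\omega$ denote a complete proposal. This is $(\theta',u_1',\dots,u_T')$ for the block method, and $(\theta',Y')$ for the exchange algorithm. Let $\nu$ be the law of $\omega$ when $\theta'$ is drawn from the posterior and the other components are drawn as in the algorithm.

From a state $x$, consider the event that $\omega$ is proposed and all its components are accepted. Its density with respect to $\nu$ is a product $\prod_{i=1}^ra_i(x,\omega)$. One factor is $q(\theta'|\theta)/p(\theta'|y)$, and the others are acceptance probabilities, so $r=T+2$ or $r=2$. All the factors are positive. Hence $\pi\ll P(x,\cdot)$ for every $x$, and Assumption 1 holds.

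Two chains that fully accept the same $\omega$ meet. Because the proposals are maximally coupled and the uniform variables are shared,
$$
\bar P((x,\tilde x),\mathcal D)\ge\int\prod_{i=1}^r\{a_i(x,\omega)\wedge a_i(\tilde x,\omega)\}\,\nu(d\omega).
$$
By positivity, the measurable sets
$$
C_j=\Big\{x:\ \nu\big(\omega:\min_ia_i(x,\omega)\ge1/j\big)\ge3/4\Big\}
$$
increase to $\mathcal Z$. For $x,\tilde x\in C_j$, the integrand above is at least $j^{-r}$ on a set of $\nu$-probability at least $1/2$. Taking $j$ so large that $\pi(C_j)>1/2$ gives Assumption 2, with $n_0=1$ and $\epsilon=j^{-r}/2$. $\square$
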